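# When Is Convex Tube MPC Semiglobal? A Classification of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a tube model predictive controller built on one fixed convex program can have an arbitrarily large feasible region. We consider discrete-time polynomial systems with a constant input matrix and a stabilizable linearization. The template, horizon, constraint sets and convex propagation certificate are all free. With vertex control laws, arbitrarily large regions can be steered to a fixed bounded target if and only if linear feedback and linear coordinates put the system in feedforward form, with diagonal eigenvalues in the closed unit disc. Finitely many rank tests decide this property. When it holds, one difference-of-convex decomposition already achieves semiglobal feasibility, robustly to small disturbances. When it fails, all convex certificates obey a common explicit bound. We also classify the case of arbitrary control laws and the polynomial maps with a global convex Lyapunov function, and find the exact limiting region for a Duffing oscillator.

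*Keywords:* Nonlinear predictive control; Convex optimization; Invariant sets; Semiglobal stabilization; Feedforward systems.

## 1 Introduction

Configuration-constrained tube model predictive control (MPC) optimizes polytopic cross-sections and their vertex inputs in one convex program [2]. Badalamenti, Borja-Conde, Fele, Alamo and Limon [1] recently extended it to nonlinear systems, using the difference-of-convex (DC) bounds of [3,4]. Unlike successive convexification [5,6], their scheme fixes its approximation offline. Their experiments show diminishing gains in the feasible region as the template is refined, and they leave the choice of decomposition open.

This raises a structural question. *Can a better decomposition, a richer template, a longer horizon and stronger actuators always enlarge the region without limit, or does convexity itself impose a ceiling?*

Several neighboring results are known. Polynomial DC decompositions can be optimized algebraically [7]. Convex Lyapunov functions are nonconservative for switched linear systems and provide sufficient conditions for polynomial ones [8]. Feedforward structure permits stabilization by small inputs [9] and, in continuous time, semiglobal stabilization by low-gain feedback [10]. Certain spectral or nilpotency assumptions on the Jacobian force a polynomial map to be triangular [11,12]. To our knowledge, no earlier result derives feedforward structure from the convexity of a control design.

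This paper answers the question for polynomial systems with a constant input matrix. The obstruction covers every convex certificate, whether or not it comes from a DC decomposition, and it affects even plants that can be steered to the origin in two steps. The matching construction uses the certificate of [1] unchanged. In suitable coordinates, that certificate is therefore semiglobal whenever any convex vertex certificate is.

Section 2 defines the class of designs. Section 3 derives the obstruction, and Section 4 gives the converse and the classification. Section 5 treats the Duffing oscillator, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, $\mathbb B_r$ is the closed ball of radius $r$ about the origin, and $\mathbb D_\delta=[-\delta,\delta]^n$. Sums of sets are Minkowski sums. A matrix is Schur if its eigenvalues lie in the open unit disc.

## 2 Problem Formulation

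We first specify the plants, then the convex designs, and finally the DC certificate as a special case.

### 2.1 Polynomial Systems

Consider
$$x^+=f(x,u)+w,\qquad f(x,u)=Ax+Bu+\phi(x),\qquad w\in\mathbb W, \tag{1}$$
with $x\in\mathbb R^n$. The polynomial map $\phi$ has degree at most $q$, where $q\ge2$, and has no constant or linear terms. The set $\mathbb W$ and the constraint sets $\mathbb X,\mathbb U$ are compact and convex and contain the origin.

**Definition 1.** The plant is *feedforward* if a feedback $u=Gx+v$ and a linear change of coordinates transform $f$ into
$$\xi_i^+=A_i\xi_i+p_i(\eta_i)+B_iv,\qquad \eta_i=(\xi_{i+1},\dots,\xi_\ell),\qquad i=1,\dots,\ell, \tag{2}$$
where the $p_i$ are polynomial, $p_\ell=0$, and the eigenvalues of each $A_i$ lie in the closed unit disc. It is *feedforward after cancellation* if $f+B\alpha$ is feedforward for some polynomial $\alpha(x)$ without constant or linear terms.

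### 2.2 Convex Tube Designs

A *configuration triple* [2] consists of a matrix $F$, a polyhedral cone $\mathcal E$ and matrices $W_j$ such that
$$X(y):=\{x\mid Fx\le y\}=\operatorname{conv}\{W_jy\}_j\qquad(y\in\mathcal E).$$
The two descriptions give the two inclusions in
$$X(sy+(1-s)y')=sX(y)+(1-s)X(y')\qquad(y,y'\in\mathcal E,\ s\in[0,1]). \tag{3}$$

**Definition 2.** A *certificate* is a convex set $\mathbb S$ of triples $(y,\mathbf u,y^+)$, each satisfying $y\in\mathcal E$, $X(y)\subseteq\mathbb X$ and
$$\forall x\in X(y)\ \ \exists u\in\mathbb U:\quad f(x,u)+\mathbb W\subseteq X(y^+).$$
It is a *vertex certificate* if $\mathbf u=(u_j)_j$ with $u_j\in\mathbb U$, and one may take $u=\sum_j\omega_ju_j$ whenever $x=\sum_j\omega_jW_jy$ with convex weights $\omega_j$.

A *design* consists of constraint sets, a configuration triple, a certificate, a target $(y^\circ,\mathbf u^\circ,y^\circ)\in\mathbb S$, a horizon $N\ge0$ and a factor $\gamma\in[0,1)$. As in [1], its feasible region $\mathbb X_N$ consists of the states $x$ for which
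$$Fx\le y_0,\qquad (y_k,\mathbf u_k,y_{k+1})\in\mathbb S\quad(0\le k\le N),\qquad y_{N+1}=\gamma y_N+(1-\gamma)y^\circ \tag{4}$$
has a solution. This region is bounded and convex.

Given a solution, drop its first triple and append $\gamma$ times its last triple plus $1-\gamma$ times the target. This is the shift used in [1], and it shows that
$$y_1\in\mathcal E,\qquad X(y_1)\subseteq\mathbb X_N. \tag{5}$$

We say that a design *achieves* $(R,r)$ if $\mathbb B_R\subseteq\mathbb X_N$ and $X(y^\circ)\subseteq\mathbb B_r$.

### 2.3 The DC Certificate

Let $f=g-h$ with $g,h$ componentwise convex, and let $g^L,h^L$ be their tangent affine minorants at the origin. The directional bound in [1] is the support function of the box
$$\mathcal G(x,u)=\prod_{i=1}^n\big[(g_i^L-h_i)(x,u),\ (g_i-h_i^L)(x,u)\big].$$
This box contains $f(x,u)$. Its upper endpoints are convex and its lower endpoints are concave, so
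$$\mathcal G\big(s(x,u)+(1-s)(x',u')\big)\subseteq s\,\mathcal G(x,u)+(1-s)\,\mathcal G(x',u'). \tag{6}$$
The certificate $\widetilde{\mathbb S}$ of [1] is defined by $y\in\mathcal E$ and
$$W_jy\in\mathbb X,\qquad u_j\in\mathbb U,\qquad \mathcal G(W_jy,u_j)+\mathbb W\subseteq X(y^+)\qquad\text{for all }j.$$
By (3) and (6) applied along the rows of $F$, it is a vertex certificate; see [1, Section 3].

## 3 An Obstruction for All Convex Certificates

We treat both kinds of certificate together. Put $M=\{0\}$ for vertex certificates and $M=\operatorname{im}B$ for general ones. Let $\Pi$ and $\Pi_B$ be the orthogonal projectors onto $M^\perp$ and $(\operatorname{im}B)^\perp$, and set $\psi=\Pi\phi$.

### 3.1 Admissible Sets

The first step removes the template, horizon and certificate from the problem.

**Definition 3.** A bounded convex set $K\supseteq\mathbb B_R$ is *$(R,r)$-admissible* if, for every $x\in K$, there are $a\in\mathbb B_r$ and vectors $u,u'$ with
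$$f\big(a+s(x-a),\,u+su'\big)\in sK+\mathbb B_r+M\qquad\text{for all }s\in[0,1]. \tag{7}$$

**Lemma 1.** *If a design achieves $(R,r)$, then $\mathbb X_N$ is $(R,r)$-admissible.*

*Proof.* Take $x\in\mathbb X_N$ and a solution of (4). Write $x=\sum_j\omega_jW_jy_0$ and put $a=\sum_j\omega_jW_jy^\circ$. The triple
$$s(y_0,\mathbf u_0,y_1)+(1-s)(y^\circ,\mathbf u^\circ,y^\circ)$$
belongs to $\mathbb S$. Its first cross-section contains $a+s(x-a)$, with weights $\omega_j$. By (3), (5) and $0\in\mathbb W$, some input $u(s)$ satisfies
$$f\big(a+s(x-a),u(s)\big)\in s\,\mathbb X_N+(1-s)X(y^\circ). \tag{8}$$
For a vertex certificate, the interpolated input $u(s)$ is affine in $s$. For a general certificate, replacing $u(s)$ by zero changes $f$ by an element of $M$. ∎

### 3.2 A Finite Test

The test uses the controlled invariant subspaces of linear geometric control [13]. Let
$$\mathcal N=\{\chi\mid D\psi(x)\chi=0\text{ for all }x\}.$$
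Choose a matrix $C$ with kernel $\mathcal N$, which can be read from the coefficients of $D\psi$. Scale it so that
$$|C\chi|\le\max_{|b|\le1}|D\psi(b)\chi|. \tag{9}$$
This is possible because both sides are seminorms with kernel $\mathcal N$. Define
$$Z(\lambda)=\begin{bmatrix}C\\ \Pi_B(A-\lambda I)\end{bmatrix}.$$
If $Z(\lambda)$ has full column rank for every complex $|\lambda|\le1$, the test *stalls*.

Otherwise there are complex $\chi\ne0$, $u$ and $|\lambda|\le1$ with $C\chi=0$ and $A\chi+Bu=\lambda\chi$. If $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ are dependent, rescale $(\chi,u)$ to make $\chi$ real, and replace $\lambda,u$ by their real parts. In either case some real $G$ satisfies $G\chi=u$. The subspace
$$V=\operatorname{span}\{\operatorname{Re}\chi,\operatorname{Im}\chi\}\subseteq\mathcal N$$
is invariant under $A+BG$, and the restriction $A_1$ has its eigenvalues in the closed unit disc.

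Apply $u=Gx+\alpha(x)+v$, where $\alpha=B^\dagger(\psi-\phi)$. Note that $\alpha=0$ when $M=\{0\}$. The dynamics become $(A+BG)x+Bv+\psi(x)$. Since $\psi$ is constant along $V$, in coordinates $(\xi,\eta)\in V\oplus V^\perp$ they read
$$\xi^+=A_1\xi+p_1(\eta)+B_1v,\qquad \eta^+=\bar A\eta+\bar Bv+\bar\phi(\eta). \tag{10}$$
Repeat the procedure on the reduced plant for $\eta$, with $M=\{0\}$ or $M=\operatorname{im}\bar B$ respectively. After at most $n$ reductions, the test either stalls or reaches dimension zero, in which case it *succeeds*.

**Lemma 2.** *(i) An $(R,r)$-admissible set projects to an $(R,r)$-admissible set of the reduced plant. (ii) If the test succeeds, the plant is feedforward when $M=\{0\}$, and feedforward after cancellation when $M=\operatorname{im}B$.*

*Proof.* Linear feedback keeps the input in (7) affine in $s$, and replacing $\phi$ by $\psi$ changes $f$ by an element of $M$. Thus (7) holds for (10). Orthogonal projection onto $V^\perp$ maps balls onto balls and $M$ onto its reduced counterpart, proving (i).

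All later feedbacks and coordinate changes involve only $\eta$, so they alter only $p_1$ in the first equation of (10). Induction gives (ii). ∎

### 3.3 A Bound on the Feasible Region

Lagrange interpolation at $q+1$ fixed nodes gives a constant $c\ge1$, depending only on $q$, such that
$$\sum_{k=0}^q\|p_k\|\le c\max_{0\le s\le1}\|p(s)\| \tag{11}$$
for every vector polynomial $p(s)=\sum_{k=0}^qp_ks^k$ and every norm.

**Lemma 3.** *Let $K\supseteq\mathbb B_R$ be bounded and convex, with $R>0$, and let $\Phi=\sup_K|\psi|$. For $|a|\le R$ and $x\in K$,*
$$|\psi(a)|\le c\,\Phi\,\frac{|a|}R,\qquad |D\psi(a)x|\le2c^2\,\Phi\,\frac{|a|}R.$$

*Proof.* For $b,x\in K$, apply (11) to $\psi(b+s(x-b))$. This gives $|D\psi(b)(x-b)|\le c\Phi$. Combining it with the case $x=0$ gives $|D\psi(b)x|\le2c\Phi$.

For $a\ne0$, take $b=Ra/|a|$. The polynomials $\psi(sb)$ and $D\psi(sb)x$ vanish at $s=0$ and are bounded on $[0,1]$ by $\Phi$ and $2c\Phi$. By (11) they are bounded by $sc\Phi$ and $2sc^2\Phi$. Put $s=|a|/R$. ∎

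Suppose now that the test stalls at the plant under consideration. The Smith form of $Z$ then gives a rational left inverse $H(\lambda)=\sum_{k\ge0}H_k\lambda^k$ with no poles in the closed unit disc. Set
$$\kappa=\max\Big\{1,\sum_k|H_k|\Big\}<\infty.$$
Comparing coefficients in $H(\lambda)Z(\lambda)=I$ shows that every bounded sequence $(x_k)$ satisfies
$$x_0=\sum_{k\ge0}H_k\begin{bmatrix}Cx_k\\ \Pi_B(Ax_k-x_{k+1})\end{bmatrix}. \tag{12}$$
In a large admissible set, we will find sequences for which both entries on the right are small compared with the size of the set. This limits how large $R$ can be.

**Proposition 1.** *If a stalled plant has an $(R,r)$-admissible set, then*
$$R\le16c^3\kappa+2\kappa\big(8c\kappa+|A|+16c^3\big)\,r. \tag{13}$$

*Proof.* We may assume $R\ge1$ and $\varepsilon:=r/R\le1/(10c^2)$, since otherwise (13) is immediate. Let $K$ be the set, $\Delta=\sup_K|x|$ and $\Phi=\sup_K|\psi|$. Then $r\le\varepsilon\Delta$.

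For $x\in K$, let $p(s)=\sum_kp_ks^k$ be the image under $\Pi$ of the left side of (7). Since $p(s)\in s\Pi K+\mathbb B_r$, we have
$$|p_0|\le r,\qquad \sum_k|p_k|\le2c\Delta.$$
The terms involving $A$ and $B$ are affine in $s$, so
$$\sum_{k\ge2}p_k=\psi(x)-\psi(a)-D\psi(a)(x-a).$$
Lemma 3 bounds the last two terms by $c\varepsilon\Phi$ and $4c^2\varepsilon\Phi$. Taking the supremum over $x$ gives $\Phi\le2c\Delta+\Phi/2$, so $\Phi\le4c\Delta$. By (9) and Lemma 3,
$$|Cx|\le8c^3\Delta/R\qquad(x\in K). \tag{14}$$

Fix $s=1/(4c\kappa)$ and choose $x'\in K$ with $|p(s)-s\Pi x'|\le r$. Then
$$|p_1-\Pi x'|\le2r/s+2cs\Delta.$$
Moreover, $\Pi_B\Pi=\Pi_B$ and $\Pi_Bp_1=\Pi_B(A+D\psi(a))(x-a)$. Hence
$$|\Pi_B(Ax-x')|\le\big[2cs+(2/s+|A|+16c^3)\varepsilon\big]\Delta. \tag{15}$$

Starting from any $x_0\in K$, iterate the choice $x\mapsto x'$. Insert (14) and (15) into (12), take the supremum over $x_0$, and divide by $\Delta$:
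$$1\le\frac12+\frac\kappa R\Big[8c^3+\big(8c\kappa+|A|+16c^3\big)r\Big].$$
This is (13). ∎

## 4 Semiglobal Convex Tube MPC

We now show that the obstruction of Section 3 is the only one. In Sections 4.1 and 4.2, the plant is feedforward and $(A,B)$ is stabilizable.

### 4.1 A Fixed Decomposition

Work in the coordinates of (2). Using the real Jordan form, refine the blocks so that each $A_i$ is $\mu_i\in[0,1]$ times an orthogonal matrix of order one or two. For each scalar component $j$ of block $i$, put
$$h_j=\rho\big(|\eta_i|^2+|\eta_i|^{2q}\big),\qquad g_j=f_j+h_j. \tag{16}$$
The function $\phi_j$ depends only on $\eta_i$, and its Hessian is $O(1+|\eta_i|^{2q-2})$. In these variables the Hessian of $h_j$ is at least $2\rho(1+|\eta_i|^{2q-2})I$. Thus (16) is a global DC decomposition for large $\rho$, which we now fix.

With $u=Gx+v$, every transition $x^+\in\mathcal G(x,u)+\mathbb D_\delta$ has the form
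$$\xi_i^+=A_i\xi_i+L_i\eta_i+B_iv+e_i,\qquad |e_i|\le b_0\big(|\eta_i|^2+|\eta_i|^{2q}+\delta\big), \tag{17}$$
where $L_i=Dp_i(0)$ and $b_0$ is a constant. The next lemma adapts the small-input forwarding idea [9,10] to these errors. A *strategy* selects the input from past and present states.

**Lemma 4.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. For every $R$, there are $T\ge1$ and a strategy for (17) that give $|x_T|\le\epsilon$ for all $|x_0|\le R$ and all allowed errors. The states and inputs up to time $T$ are uniformly bounded.*

*Proof.* We use induction on the number of blocks, the case of no blocks being trivial. Write $\xi=\xi_1$ and $\eta=\eta_1$. The $\eta$-subsystem again has the form (17), and its linear part $(\bar A,\bar B)$ is stabilizable. Choose $\bar G$ so that $A_*=\bar A+\bar B\bar G$ is Schur. Let $\nu>0$ be small. The constants in $O(\cdot)$ below are independent of $\nu$ and $R$.

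Choose $\delta\le\nu^2$ small enough for the induction hypothesis with accuracy $\nu$. The resulting strategy gives $|\eta|\le\nu$ after a fixed time, during which $\xi$ remains in a bounded set.

Afterwards use $v=\bar G\eta+v'$ with $|v'|\le\nu$. In a norm with $\|A_*\|<1$,
$$\|\eta^+\|\le\|A_*\|\,\|\eta\|+O(\|\eta\|^2+\nu)\qquad(\|\eta\|\le1).$$
For small $\nu$, it follows that $\eta$ remains $O(\nu)$. All errors then remain $O(\nu^2)$.

If $\mu_1<1$, take $v'=0$, so that $|\xi^+|\le\mu_1|\xi|+O(\nu)$.

If $\mu_1=1$, the spectra of $A_1$ and $A_*$ are disjoint. Solve $A_1S-SA_*=L_1+B_1\bar G$ and put $\zeta=\xi+S\eta$. Then
$$\zeta^+=A_1\zeta+\hat Bv'+O(\nu^2),\qquad \hat B=B_1+S\bar B.$$
The pair $(A_1,\hat B)$ is a quotient of a stabilizable pair and has all its eigenvalues on the unit circle, so it is controllable. Its order is at most two. Hence two consecutive inputs of norm at most $\nu$ can produce any displacement of norm at most $b\nu$, for a constant $b>0$. Direct this displacement against $A_1^2\zeta_t$. For small $\nu$,
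$$|\zeta_{t+2}|\le\max\{|\zeta_t|-b\nu,\,0\}+b\nu/2.$$

In both cases $|x|=O(\nu)$ after a time that is uniform over the initial states and errors. Choose $\nu$, independently of $R$, to make this bound at most $\epsilon$. ∎

### 4.2 Construction of the Tube

**Proposition 2.** *For every $r>0$ there are a polytope $P^\circ\subseteq\mathbb B_r$ and $\delta>0$ with the following property. For every $R>0$, every $N\ge0$ and every $\mathbb W\subseteq\mathbb D_\delta$, some design using the DC certificate of (16) has target set $P^\circ$ and satisfies $\mathbb B_R\subseteq\mathbb X_N$.*

*Proof.* For polytopes, write $P\to P'$ if each $x\in P$ has an input with $\mathcal G(x,u)+\mathbb D_\delta\subseteq P'$. By (6), it suffices to check this on a set whose convex hull is $P$. Also by (6), the relation is preserved by Minkowski convex combinations.

*Target.* Choose $G_0$ with $A+BG_0$ Schur. There is a polytope $P$, with the origin in its interior, such that $(A+BG_0)P\subseteq\mu P$ for some $\mu<1$ [14]. On $tP$, the box $\mathcal G(x,G_0x)$ lies within $O(t^2)$ of $(A+BG_0)x$. For small $t$, the set $P^\circ=tP$ therefore lies in $\mathbb B_r$ and satisfies $P^\circ\to P^\circ$ for all small $\delta$. Choose $\epsilon$ with $\mathbb B_\epsilon\subseteq P^\circ$, and reduce $\delta$ as required by Lemma 4.

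*A finite tube.* Apply Lemma 4 to a ball containing $P_0=[-2R,2R]^n$. Follow the strategy from each vertex of $P_0$, branching at every step over the vertices of the box $\mathcal G(x,u)+\mathbb D_\delta$. For $0<k<T$, let $P_k$ be the convex hull of the finitely many states reached at time $k$. Then
$$P_0\to P_1\to\dots\to P_T:=P^\circ.$$

*The terminal condition.* Put
$$\gamma=2^{-1/T},\qquad Q_k=\gamma^{T-k}P_k+(1-\gamma^{T-k})P^\circ,\qquad Q=\operatorname{conv}\bigcup_{k=0}^TQ_k.$$
For $k<T$,
$$Q_k\to\gamma^{T-k}P_{k+1}+(1-\gamma^{T-k})P^\circ=\gamma Q_{k+1}+(1-\gamma)P^\circ.$$
Also $Q_T=P^\circ\to P^\circ$. Consequently $Q\to\gamma Q+(1-\gamma)P^\circ$, and $Q\supseteq\frac12P_0\supseteq\mathbb B_R$.

*The design.* Appendix A gives a configuration triple with $Q=X(y)$ and $P^\circ=X(y^\circ)$. Assign the inputs just obtained to the vertices, and take $\mathbb X,\mathbb U$ to be sufficiently large boxes. Both $(y^\circ,\mathbf u^\circ,y^\circ)$ and $(y,\mathbf u,\gamma y+(1-\gamma)y^\circ)$ lie in $\widetilde{\mathbb S}$. By convexity,
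$$(y_k,\mathbf u_k)=\gamma^k(y,\mathbf u)+(1-\gamma^k)(y^\circ,\mathbf u^\circ) \tag{18}$$
solves (4) for every $x\in Q$ and every $N$. ∎

### 4.3 The Classification

**Theorem 1.** *Let $(A,B)$ be stabilizable. The following are equivalent.*

1. *For $\mathbb W=\{0\}$, designs with vertex certificates achieve pairs $(R,r)$ with $R/(1+r)$ arbitrarily large.*
2. *The test with $M=\{0\}$ succeeds for some sequence of choices, or equivalently for every sequence.*
3. *The plant is feedforward.*
4. *In suitable linear coordinates, one fixed DC decomposition has the semiglobal property of Proposition 2.*

*The same equivalences hold for general certificates, with $M=\operatorname{im}B$ in statement 2, "feedforward after cancellation" in statement 3, and some $f+B\alpha$ in place of $f$ in statement 4.*

*If the test stalls, every design of the corresponding kind obeys (13), for every $\mathbb W$. The constants are those of the reduced plant at which the test stalls.*

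*Proof.* Lemma 1, Lemma 2(i) and Proposition 1 give the last assertion. Thus statement 1 forces every run of the test to succeed. One successful run gives statement 3 by Lemma 2(ii), and Proposition 2 then gives statement 4.

Statement 4 implies statement 1 because a linear change of coordinates alters radii by bounded factors. In the general case, a vertex certificate for $f+B\alpha$ is a certificate for $f$ with input $\alpha(x)+\sum_j\omega_ju_j$, which ranges over a bounded set. ∎

Controllability does not remove the obstruction. Both plants
$$x^+=(x_2+x_1^2,\ u),\qquad x^+=(\mu x_1+x_2+x_2^3,\ u)$$
can be steered from any state to the origin in two steps. For the first, $\mathcal N$ is spanned by $(0,1)$, and both tests stall immediately. For the second, $\mathcal N$ is spanned by $(1,0)$ and $Z(\lambda)$ loses rank only at $\lambda=\mu$. Both tests succeed exactly when $|\mu|\le1$.

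**Remark 1.** For general certificates, the obstruction needs only identity (3) from the cross-sections. It therefore also covers, for example, homothetic ellipsoidal tubes. Under parametric uncertainty it applies to each frozen model of the form (1). It does not cover schemes that change their convex program online [5,6].

### 4.4 Convex Lyapunov Functions

The sublevel sets of a convex function need not satisfy (3). For maps without inputs, Lemma 3 nevertheless yields the same structure.

**Theorem 2.** *Let $f(x)=Ax+\phi(x)$ with $A$ Schur. There is a convex positive definite $J:\mathbb R^n\to\mathbb R$ with $J(f(x))<J(x)$ for all $x\ne0$ if and only if $f$ is feedforward.*

*Proof.* Suppose $J$ exists. For every $R\ge1$, some sublevel set $K$ is compact, convex and invariant and contains $\mathbb B_R$. Put $\Delta=\max_K|x|$ and $K'=\operatorname{conv}(K\cup-K)$, and take $M=\{0\}$.

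Since $|\phi|\le(1+|A|)\Delta$ on $K$, Lemma 3 and (9) give $|Cx|\le2c^2(1+|A|)\Delta/R$ on $K'$. Applying (11) to $f(sx)$ for $x\in K$, in the norm with unit ball $K'$, gives $AK'\subseteq cK'$. Therefore
$$|CA^kx|\le2c^{k+2}(1+|A|)\Delta/R\qquad(x\in K,\ k\ge0).$$
Choose $x$ with $|x|=\Delta$ and let $R\to\infty$. Any limit point of $x/\Delta$ is a unit vector in $V=\bigcap_k\ker CA^k$. This nonzero subspace is $A$-invariant and lies in $\mathcal N$, so it gives a splitting (10). The projections of the sets $K$ are invariant under the reduced map. Only these invariant sets were used, so induction gives (2). The diagonal blocks are Schur because $A$ is.

For the converse, suppose inductively that the $\eta_1$-subsystem has a convex function $\bar J\ge|\eta_1|$ with $\bar J(0)=0$ and $\bar J(\eta_1^+)\le\mu\bar J(\eta_1)$, where $\mu<1$. Increasing $\mu$ if necessary, choose a norm $\|\cdot\|\ge|\cdot|$ with $\|A_1\|\le\mu$. Since $\|p_1\|$ is bounded by a multiple of $\bar J+\bar J^q$, the convex function
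$$J=\|\xi_1\|+b(\bar J+\bar J^q)$$
satisfies $J\ge|x|$ and $J\circ f\le\frac{1+\mu}2J$ for large $b$. ∎

## 5 The Duffing Example

We first identify a class of plants with a best convex certificate, and then compute the ceiling for the example of [1].

### 5.1 An Optimal Decomposition

Let $d_l=\max_{w\in\mathbb W}F_lw$. The triple $(0,0,d)$ describes the tightest transition from the origin under zero input.

**Proposition 3.** *Suppose $\phi=\varphi\,\mathbf e$, where $\mathbf e$ is a coordinate vector and both $\varphi_\pm=\max\{\pm\varphi,0\}$ are convex. Take $g=Ax+Bu+\varphi_+\mathbf e$ and $h=\varphi_-\mathbf e$. For any fixed configuration triple and constraint sets, $\widetilde{\mathbb S}$ contains every vertex certificate that contains $(0,0,d)$.*

*Proof.* Here $\mathcal G(x,u)=Ax+Bu+\operatorname{conv}\{0,\phi(x)\}$. Let $(y,\mathbf u,y^+)$ belong to such a certificate, and put $x_j=W_jy$. The certificate also contains $(sy,s\mathbf u,sy^++(1-s)d)$. Its vertex conditions, divided by $s\in(0,1]$, give
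$$F\big(Ax_j+Bu_j+\phi(sx_j)/s\big)+d\le y^+.$$
The cases $s=1$ and $s\to0$ are the conditions for the two endpoints of $\mathcal G(x_j,u_j)$. ∎

This applies to the Duffing term $-\beta x_1^3$, with $\beta=0.5$. At $x_1=-2$, the split used in [1] encloses this term in $[-3.6,\,7.6]$, while the split above gives $[0,\,4]$.

### 5.2 The Exact Ceiling

At nominal parameters, the model in [1] is
$$x_1^+=x_1+T_sx_2,\qquad x_2^+=x_2+T_s(-0.2x_2-x_1-\beta x_1^3+u),\qquad T_s=0.2.$$
With $z=(x_1,\,x_1+T_sx_2)$ and a linear change of input, it becomes
$$z_1^+=z_2,\qquad z_2^+=v-\sigma z_1^3,\qquad\sigma=\beta T_s^2=0.02.$$
The test succeeds for $M=\operatorname{im}B$, since the cubic can be cancelled. It stalls for $M=\{0\}$.

**Proposition 4.** *Consider designs with vertex certificates for this plant.*

*(i) If the target lies in $\{|x_1|\le r\}$, then $\|z\|_\infty\le r+\sqrt{8/(3\sigma)}<r+11.6$ on $\mathbb X_N$.*

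*(ii) If $\mathbb W=\{0\}$ and the target is the origin, then $\|z\|_\infty\le\sqrt{2/\sigma}=10$ on $\mathbb X_N$. Every compact subset of $\{\|z\|_\infty<10\}$ is feasible for some design that uses Proposition 3 and a four-vertex template.*

*Proof.* Let $b=\sup_{\mathbb X_N}|z_1|$. The feasible region and the target are control invariant, and $z_1^+=z_2$. Hence $|z_2|\le b$ on the former and $|z_2|\le r$ on the latter. For $z\in\mathbb X_N$, the second component of (8) gives a scalar $|a|\le r$ and a polynomial
$$p(s)=v_0+sv_1-\sigma\big(a+s(z_1-a)\big)^3,\qquad |p(s)|\le sb+(1-s)r.$$
Consequently
$$\tfrac34\sigma\,|z_1^2-a^2|\,|z_1-a|=\big|p(0)-2p(\tfrac12)+p(1)\big|\le2(b+r).$$
If $b>r$, letting $|z_1|\to b$ gives $\frac34\sigma(b^2-r^2)(b-r)\le2(b+r)$. This proves (i).

For $r=0$ we have $a=v_0=0$, so $|v_1-\sigma s^2z_1^3|\le b$ for $s\in(0,1]$. Comparing $s=1$ with $s\to0$ gives $\sigma|z_1|^3\le2b$. Thus $\sigma b^2\le2$.

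Conversely, take $0<b<10$ and put $\gamma=b/10$, so that $\sigma b^2=2\gamma^2$. At the vertices of $Q=[-b,b]\times[-\gamma b,\gamma b]$, apply $v=\gamma^2z_1$. The DC enclosure gives $|z_1^+|\le\gamma b$ and $|z_2^+|\le\gamma^2b$, so it lies in $\gamma Q$. With sufficiently large constraint sets, (18) makes $Q$ feasible for every horizon. These rectangles exhaust the open square as $b\uparrow10$. ∎

Part (i) also applies to the uncertain model of [1], which includes the nominal one. The ceiling lies well outside the state constraints used there, and it remains in force however far the state and input constraints are relaxed.

## 6 Conclusions

For polynomial systems with a constant input matrix and a stabilizable linearization, semiglobal convex tube MPC with vertex inputs is equivalent to feedforward structure. Arbitrary control laws add exactly the plants that become feedforward after polynomial cancellation. In both cases a finite test decides the question, and a fixed DC decomposition suffices whenever the answer is positive.

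The construction gives no useful bound on the size of the template, and its constraint sets grow with the desired region. The classification for state-dependent input matrices, and sufficiency under parametric uncertainty, remain open.

## Appendix A. A Common Template for Two Polytopes

We recall the standard type-cone construction; see [15, Section 2.12]. Let $P+P'$ be a full-dimensional sum of polytopes, and let the rows of $F$ be its facet normals. For each vertex $j$, let $I_j$ index the facets through it. The matrix $F_{I_j}$ has full column rank. Define
$$W_jy=F_{I_j}^\dagger y_{I_j},\qquad \mathcal E=\{y\mid F_{I_j}W_jy=y_{I_j},\ FW_jy\le y\ \text{ for all }j\}.$$

For $y\in\mathcal E$, the point $W_jy$ belongs to $X(y)$ and maximizes over it every nonnegative combination of the rows in $I_j$. These normal cones cover $\mathbb R^n$. Hence $X(y)=\operatorname{conv}\{W_jy\}_j$, and we have a configuration triple.

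Now put $y_l=\max_{x\in P}F_lx$, and write vertex $j$ as $a_j+a_j'$ with $a_j\in P$ and $a_j'\in P'$. Every row in $I_j$ is maximized over $P$ at $a_j$. Therefore $W_jy=a_j$, $y\in\mathcal E$, and
$$P\subseteq X(y)=\operatorname{conv}\{a_j\}_j\subseteq P.$$
The same argument represents $P'$.

## References

[1] F. Badalamenti, J. A. Borja-Conde, F. Fele, T. Alamo, and D. Limon. Configuration-constrained tube MPC for difference-of-convex nonlinear systems. arXiv:2609.07809, 2026.

[2] M. E. Villanueva, M. A. Müller, and B. Houska. Configuration-constrained tube MPC. *Automatica*, 163:111543, 2024.

[3] M. Fiacchini, T. Alamo, and E. F. Camacho. On the computation of convex robust control invariant sets for nonlinear systems. *Automatica*, 46(8):1334–1338, 2010.

[4] M. Fiacchini, T. Alamo, and E. F. Camacho. Invariant sets computation for convex difference inclusion systems. *Systems & Control Letters*, 61(8):819–826, 2012.

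[5] M. Doff-Sotta and M. Cannon. Difference of convex functions in robust tube nonlinear MPC. In *Proc. 61st IEEE Conference on Decision and Control*, pages 3044–3050, 2022.

[6] Y. Lishkova and M. Cannon. A successive convexification approach for robust receding horizon control. *IEEE Transactions on Automatic Control*, 70(10):6436–6448, 2025.

[7] A. A. Ahmadi and G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. arXiv:1510.01518, 2015.

[8] A. A. Ahmadi and R. M. Jungers. SOS-convex Lyapunov functions and stability of difference inclusions. arXiv:1803.02070, 2018.

[9] F. Mazenc and H. Nijmeijer. Forwarding in discrete-time nonlinear systems. *International Journal of Control*, 71(5):823–835, 1998.

[10] F. Grognard, R. Sepulchre, G. Bastin, and L. Praly. Nested linear low-gain design for semiglobal stabilization of feedforward systems. In *Proc. 4th IFAC Symposium on Nonlinear Control Systems*, 1998.

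[11] A. Cima, A. Gasull, and F. Mañosas. The discrete Markus–Yamabe problem. *Nonlinear Analysis*, 35:343–354, 1999.

[12] A. van den Essen and E. Hubbers. Polynomial maps with strongly nilpotent Jacobian matrix and the Jacobian conjecture. *Linear Algebra and its Applications*, 247:121–132, 1996.

[13] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, third edition, 1985.

[14] F. Blanchini and S. Miani. *Set-Theoretic Methods in Control*. Birkhäuser, 2015.

[15] B. Houska, M. A. Müller, and M. E. Villanueva. Polyhedral control design: Theory and methods. arXiv:2412.13082, 2024.
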